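# Functional predictor selection under a curvature penalty: a smoothness window for cross validation with Brownian predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahzarnia and Song (2021) select functional predictors with a group LASSO penalty, smooth the coefficient functions with a curvature penalty, and tune both by cross validation. Their oracle property is proved for deterministic tuning and without the curvature penalty. We study how far it extends to the full procedure. We take a fixed number of independent, fully observed Brownian predictors, Gaussian errors, and $V$-fold cross validation on a fine grid.

Suppose that the coefficient functions vanish near the endpoints and have exact Sobolev order $s$. Selection is consistent for $1/2<s<3/2$, under a balance condition that is automatic for one active predictor. It is inconsistent for every other $s>0$. For $3/2\le s\le 9/2$, the probability of correct selection stays away from zero and one. For $s<1/2$ and for $s>9/2$, *every* predictor is selected with probability tending to one. Selection is also inconsistent for the three coefficient functions in the simulation study of Mahzarnia and Song.

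**Keywords:** functional predictor selection, group LASSO, curvature penalty, cross validation, oracle property

## 1. Introduction

In a scalar-on-function regression with several functional predictors, one wants to know which curves matter and to estimate their coefficient functions smoothly. A common approach uses one penalty for each purpose and tunes both by cross validation. This paper is about the set of predictors that such a procedure selects.

For scalar predictors, tuning for prediction is known to conflict with selection (Leng, Lin and Wahba, 2006). Choudhury and Das (2025) show that, in fixed dimension, the cross-validated LASSO has a penalty of order $n^{-1/2}$ and is not selection consistent. Nonparametric problems can behave differently. Cross validation can identify the better of two nonparametric procedures (Yang, 2007), and it can smooth out irrelevant regressors in kernel regression (Hall, Li and Racine, 2007).

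For infinite-dimensional groups, Bach (2008) proved selection consistency of the group LASSO, and Roche (2019) obtained oracle inequalities. Guo, Li and Hsing (2023) proved selection consistency of a functional elastic net with deterministic tuning. Wu, Luo and Zhang (2026) did so for an information criterion.

Mahzarnia and Song (2021) proposed the multivariate functional group LASSO (MFG-LASSO) with an added penalty on second derivatives. They establish the oracle property, meaning consistent selection and estimation, when this second penalty is absent, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Their computations use cross validation, and they read their simulation with Brownian predictors as empirical evidence of consistency. To our knowledge, the selection behavior of the jointly cross-validated estimator has not been determined.

We show that, for independent Brownian predictors and Gaussian errors, this behavior is not monotone in the smoothness of the coefficients. As an example, let the active coefficient functions be nonzero multiples of
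$$\{1-16(x-\tfrac12)^2\}_+^{\gamma},\qquad \gamma>-\tfrac12. \tag{1}$$
With the grid of Section 3, the selected set behaves as follows when $n\to\infty$.

| Exponent | Selected set |
|---|---|
| $-1/2<\gamma<0$ | all predictors, with probability tending to one |
| $\gamma=0$ | incorrect, with probability bounded away from zero |
| $0<\gamma<1$ | correct, with probability tending to one |
| $1\le\gamma\le4$ | correct, with probability bounded away from zero and one |
| $\gamma>4$ | all predictors, with probability tending to one |

In the last two rows, all three model assumptions of the theorem of Mahzarnia and Song hold.

The mechanism is as follows. An inactive predictor is dropped when $\sqrt n\lambda$ exceeds a random threshold of order one. On an active predictor, the group penalty acts as a ridge penalty. The outcome therefore depends on whether a little ridge shrinkage helps a fit that is already optimally smoothed. For $\gamma>0$ this effect is of smaller order than the prediction error, so first-order optimality of cross validation does not decide it. We expand the criterion to order $1/n$.

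Several ideas in the proofs are borrowed. The reweighted ridge form of the group LASSO is used by Bach (2008). The passage to white noise is in the spirit of Meister (2011). The equivalent kernel and the boundary bias of smoothing splines go back to Silverman (1984) and to Rice and Rosenblatt (1983). We prove the versions that we need.

Section 2 fixes notation, and Section 3 describes the model and the procedure. Section 4 reduces the problem to white noise. Section 5 contains the main theorems, Section 6 applies them, and Section 7 concludes. Proofs are in the appendix.

## 2. Preliminary and notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$ and of its $p$-fold product, and $H^m$ for the Sobolev spaces. Put $\ell=\log n$. The positive constants $c,C$ are nonrandom and do not depend on $n$ or on the tuning parameters. "Whp" means with probability tending to one.

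Let $\mathcal U_1=\{f\in H^1:f(1)=0\}$ and $\mathcal U=\mathcal U_1\cap H^3$. A path $Z$ defines the functional $\dot Z(f)=-\langle Z,f'\rangle$ on $\mathcal U_1$. For a standard Brownian motion, $\dot Z(f)\sim N(0,\|f\|^2)$. If $f(x)=\int_x^1b$, then
$$\langle Z,b\rangle=\dot Z(f),\qquad \|b\|=\|f'\|,\qquad \|b''\|=\|f'''\|.$$
The functions $\psi_k(x)=\sqrt2\cos(\omega_kx)$, with $\omega_k=(k-\frac12)\pi$, form an orthonormal basis. On $\mathcal U_1$ we have $\|f'\|^2=\sum_k\omega_k^2\langle f,\psi_k\rangle^2\ge\|f\|^2$.

For $\rho\ge0$ and $0<\mu\le1$, define
$$q_{\rho,\mu}(f)=\|f\|^2+\rho\|f'\|^2+\mu\|f'''\|^2,\qquad K(\rho,\mu)=\min(\rho^{-1/2},\mu^{-1/6}),$$
and $P(\omega)=1+\rho\omega^2+\mu\omega^6$. Put $|f|_K^2=\|f\|^2+K^{-2}\|f'\|^2$. The Sobolev interpolation inequality gives
$$|f|_K^2\le Cq_{\rho,\mu}(f),\qquad K=K(\rho,\mu). \tag{2}$$

For a bounded functional $\phi$ on $\mathcal U$, let $S_{\rho,\mu}\phi\in\mathcal U$ be its Riesz representer for the inner product $q_{\rho,\mu}(\cdot,\cdot)$. When $\mu=0<\rho$, we use $\mathcal U_1$ instead. We regard $L_2$ functions as functionals. Then $S=S_{\rho,\mu}$ is a self-adjoint operator on $L_2$ with $0\preceq S\preceq I$. We write $S_\mu=S_{0,\mu}$.

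On the subspace $\{f\in\mathcal U:f'(0)=f''(1)=0\}$, which has codimension two, the $\psi_k$ diagonalize $q_{\rho,\mu}$. Hence $S$ differs by an operator of rank at most two from the operator $S^\circ$ given by $S^\circ\psi_k=\psi_k/P(\omega_k)$. It follows that
$$\operatorname{tr}S^m=\frac1\pi\int_0^\infty P^{-m}\,d\omega+O(1),\qquad m=1,2, \tag{3}$$
and the integral is of exact order $K$.

Finally, let $f_K$ be the cosine series of $f\in\mathcal U_1$ truncated to $\omega_k\le K$. Since $Sf$ minimizes $\|g-f\|^2+\rho\|g'\|^2+\mu\|g'''\|^2$ over $g$, we have $q_{\rho,\mu}(Sf-f_K)\le3K^{-2}\|f'\|^2$. By (2),
$$\|(Sf)'\|\le C\|f'\|. \tag{4}$$

## 3. Model description

Let $X^1,\dots,X^p$ be independent standard Brownian motions on $[0,1]$. We observe $n$ independent copies of $(X,Y)$, where
$$Y=\sum_{j\in A}\langle X^j,\beta^j\rangle+\epsilon .$$
The error $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$. The active set $A=\{j:\beta^j\ne0\}$ is a nonempty proper subset of $\{1,\dots,p\}$. The model does not change with $n$.

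The MFG-LASSO with curvature penalty, $\hat\beta(\lambda,\mu)$, minimizes
$$\frac12E_n(Y-\langle X,b\rangle)^2+\lambda\sum_{j=1}^p\|b^j\|+\frac\mu2\sum_{j=1}^p\|(b^j)''\|^2 \tag{5}$$
over $b\in(H^2)^p$, where $E_n$ is the sample average. The parameter $\mu$ is the $\lambda_{\rm der}$ of Mahzarnia and Song.

Fix $V\ge2$, and let $n$ run through the multiples of $V$. Split the sample into $V$ equal folds. Let $\mathrm{CV}(\lambda,\mu)$ be the average squared error when each fold is predicted by the estimator computed from the other folds. Both parameters range over the geometric grid
$$\{(1+\eta_n)^{-m}:m=0,1,\dots\}\cap[n^{-3},1],\qquad 1/n\le\eta_n\to0 .$$
Let $(\hat\lambda,\hat\mu)$ minimize $\mathrm{CV}$. Let $\hat\beta$ be the full-sample estimator at this pair, and put $\hat A=\{j:\hat\beta^j\ne0\}$.

To measure smoothness, define the measure
$$\nu_j(d\omega)=\frac1\pi\Big|\int_0^1\beta^j(x)e^{-i\omega x}dx\Big|^2d\omega,\qquad\omega>0 .$$
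We consider three classes. In each, the condition is required for all $j\in A$.

- **(C1)** $\beta^j$ vanishes near $0$ and $1$, and $\nu_j(x,\infty)\sim a_jx^{-2s}$ as $x\to\infty$, where $a_j>0$ and $0<s\le9/2$. We call $s$ the exact order.
- **(C2)** $\beta^j$ vanishes near $0$ and $1$, and $\nu_j(x,\infty)=O(x^{-2s})$ for some $s>9/2$. We may and do take $s<5$.
- **(C3)** $\beta^j\in C^\infty[0,1]$, $\beta^j(0)=0$, and $(\beta^j)''$ is nonzero at one endpoint at least. Here we set $s=5/2$.

In each case put
$$k_n=n^{1/(2s+3)},\qquad r_n=k_n/n=k_n^{-2s-2}.$$
Note that $\sqrt n=k_n^{s+3/2}$.

## 4. Estimation: reduction to white noise

Put $u^j(x)=\int_x^1\beta^j$ and $w_j=\|\beta^j\|$, and define $\hat u$ from $\hat\beta(\lambda,\mu)$ in the same way. The excess prediction error is then $\|\hat u-u\|^2$.

### 4.1 Variance and bias of the linear smoother

**Lemma 1.** *Let $Z_1,Z_2$ be independent standard Brownian motions, and let $S=S_{\rho,\mu}$. Almost surely, as $K=K(\rho,\mu)\to\infty$,*
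$$\dot Z_1(S\dot Z_1)=\operatorname{tr}S+o(K),\qquad\|S\dot Z_1\|^2=\operatorname{tr}S^2+o(K),\qquad\dot Z_2(S\dot Z_1)=o(K).$$

For the bias, fix $j\in A$ and omit the superscript. Put $e_{\rho,\mu}=u-S_{\rho,\mu}u$ and $e_\mu=e_{0,\mu}$. Define $I(\alpha)=\int_0^\infty x^{\alpha-1}(1+x^6)^{-3}dx$ for $0<\alpha<18$.

**Lemma 2.** *Assume one of (C1)–(C3). Then $\|e_{\rho,\mu}\|\ge c\min(\rho+\mu,1)$. The following hold for small $\rho$ and $\mu$, with $K=\mu^{-1/6}$.*

1. *$\|e_\mu\|\le CK^{-s-1}$ and $\|e_\mu'\|\le CK^{-\min(s,2)}$.*
2. *$\|e_{\rho,\mu}\|\ge c\|e_\mu\|$. Under (C1) or (C3), also $\|e_{\rho,\mu}\|\ge cK(\rho,\mu)^{-s-1}$.*
3. *Let $s\ge3/2$. Then $\|\beta'-S_\mu\beta'\|\le CK^{-1/2}$. Moreover, $\langle e_\mu,S_\mu\beta'\rangle$ is $O(K^{-s-3/2})$ under (C1) or (C3), and is at least $cK^{-6}$ under (C2).*
4. *Assume (C1) with $s<3/2$. For each $s'<\min(s,1)$ we have $|\langle u',f'\rangle|\le CK^{1-s'}|f|_K$ on $\mathcal U_1$. As $\mu\to0$,*
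$$\|e_\mu\|^2\sim2sa_jK^{-2s-2}\int_0^\infty\frac{x^{9-2s}\,dx}{(1+x^6)^2},\qquad\langle(S_\mu e_\mu)',(S_\mu u)'\rangle\sim2sa_jK^{-2s}I(6-2s).$$

### 4.2 Decoupling the predictors

Let $\xi_v$ and $\hat\sigma_v^2$ be the averages of $\epsilon X$ and $\epsilon^2$ over fold $v$, and put $G_v=\sqrt n\,\sigma\xi_v/\hat\sigma_v$. Conditioning on the errors shows that the $G_v^j$ are independent Brownian motions with variance parameter $V\sigma^2$. In particular, their joint law does not depend on $n$.

Let $G_{-v}$ be the mean of the $G_{v'}$ with $v'\ne v$. Its variance parameter is $\tau^2=\sigma^2V/(V-1)$. Writing $\operatorname{ave}_v$ for the mean over folds, put
$$\bar G=\operatorname{ave}_vG_v=\operatorname{ave}_vG_{-v}.$$
By Lemma 1 with $\mu=0$, and by (2), whp each of these processes $G$ satisfies
$$|\dot G(f)|\le C(K+\ell)^{1/2}|f|_K,\qquad q_{\rho,\mu}(S_{\rho,\mu}\dot G)\le C\{K(\rho,\mu)+\ell\} \tag{6}$$
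for all $f,K,\rho,\mu$.

There are $V+1$ samples: the training samples, with $G=G_{-v}$, and the full sample, with $G=\bar G$. For each of them, let $\tilde u^j$ minimize
$$\frac12\|f-u^j\|^2-n^{-1/2}\dot G^j(f)+\lambda\|f'\|+\frac\mu2\|f'''\|^2,\qquad f\in\mathcal U .$$
Either $\tilde u^j=0$, or
$$\tilde u^j=S_{\rho,\mu}(u^j+n^{-1/2}\dot G^j),\qquad\rho=\lambda/\|(\tilde u^j)'\| . \tag{7}$$
Put $\Delta=\tilde u-u$, and write $\Delta_v$ for its value on training sample $v$. Define
$$\widetilde{\mathrm{CV}}(\lambda,\mu)=\operatorname{ave}_v\{\|\Delta_v\|^2-2n^{-1/2}\dot G_v(\Delta_v)\}.$$

**Lemma 3.** *Whp, the following hold uniformly over the grid, with $K=\mu^{-1/6}$.*

1. *On each sample, $\|\hat u-\tilde u\|\le n^{-1/5}\|\Delta\|+C\ell n^{-1/2}$.*
2. *$\mathrm{CV}-E_n\epsilon^2=(1+o(1))\operatorname{ave}_v\|\Delta_v\|^2+O(\ell^3/n)$.*
3. *If $K=O(k_n)$ and $\max_v\|\Delta_v\|^2=O(r_n)$, then*
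$$n\,|\mathrm{CV}-E_n\epsilon^2-\widetilde{\mathrm{CV}}|\le C\ell^{1/2}\{k_n^{-s}+(k_n/K)^{1/2}\max_v\|\Delta_v'\|\}.$$

### 4.3 Tuning

We first locate the pairs that predict well.

**Lemma 4.** *Assume one of (C1)–(C3), and let $r_n\le\delta_n=o(n^{-2/3})$. Whp, every grid pair with $\|\Delta\|^2\le\delta_n$ on one of the $V+1$ samples satisfies*
$$K(\lambda,\mu)\le Cn\delta_n,\qquad\lambda+\mu+\max_{j\in A}\|e^j_\mu\|\le C\delta_n^{1/2}.$$
*Under (C1) or (C3), it also satisfies $K(\lambda,\mu)^{-2s-2}\le C\delta_n$.*

*Whp, some grid pair has $\|\Delta\|^2\le Cr_n$ on all samples, and $(\hat\lambda,\hat\mu)$ has $\max_v\|\Delta_v\|^2\le Cr_n$.*

Next write $t=\sqrt n\lambda$. For $i\notin A$, the function $f^i_v=\sqrt n\,\Delta_v^i$ minimizes
$$\tfrac12q_{0,\mu}(f)-\dot G^i_{-v}(f)+t\|f'\|,$$
and it vanishes if $t\ge\|G^i_{-v}\|$. The contribution of the inactive predictors to $n\widetilde{\mathrm{CV}}$ is
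$$\Psi_\mu(t)=\sum_{i\notin A}\operatorname{ave}_v\{\|f_v^i\|^2-2\dot G_v^i(f_v^i)\}.$$
Put $T=\max_{i\notin A}\|\bar G^i\|$. The joint law of $\Psi$ and $T$ does not depend on $n$.

**Lemma 5.**

1. *Almost surely, $\Psi_\mu(t)$ is bounded below over $t>0$ and $0<\mu\le1$. For each $t_0>0$, both $|\Psi_\mu(t)|$ and $\|f_v^i\|$ are bounded over $t\ge t_0$ and $0<\mu\le1$.*
2. *For every $C_0>0$ there are $\mu_0>0$, nondegenerate compact intervals $J_1,J_2\subset(0,\infty)$, and events $E_1,E_2$ of positive probability with the following property. For $\mu\le\mu_0$, the inequality*
$$\Psi_\mu(t)>\Psi_\mu(t')+C_0(1+t'^2) \tag{8}$$
*holds on $E_1$ for all $t\ge T-1$ and $t'\in J_1$. It holds on $E_2$ for all $t\le T+1$ and $t'\in J_2$.*

## 5. Asymptotic results

The next lemma shows that selection is decided by the size of $\sqrt n\lambda$. It holds for all coefficient functions in $L_2$.

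**Lemma 6.** *Let $(\lambda,\mu)$ be a possibly data-dependent grid pair such that $\lambda$, $\mu$ and $n^{-1/3}K(\lambda,\mu)$ tend to zero in probability. Then $\|\hat\beta(\lambda,\mu)-\beta\|\to0$ in probability, so all active predictors are selected whp. Moreover, there are $\zeta^i=\bar G^i+o_p(1)$ in $L_2$ such that $i\notin A$ is selected if and only if $\|\zeta^i\|>\sqrt n\lambda$.*

In particular, the estimator (5) has the oracle property whenever $\lambda,\mu\to0$ on the grid and $\sqrt n\lambda\to\infty$. The main theorem describes what cross validation does.

**Theorem 7.** *Consider the model and procedure of Section 3 under one of (C1)–(C3). Then $\|\hat\beta-\beta\|\to0$ in probability, and the following hold.*

1. *Under (C1) with $s<1/2$, $\Pr(\hat A=\{1,\dots,p\})\to1$. Under (C1) with $s=1/2$, $\limsup_n\Pr(\hat A=A)<1$.*
2. *Under (C1) with $1/2<s<3/2$, $\Pr(\hat A=A)\to1$, provided that*
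$$\sum_{j\in A}\frac{a_j-\bar a}{\|\beta^j\|}\le0,\qquad\text{where }\bar a=\frac1{|A|}\sum_{j\in A}a_j . \tag{9}$$
3. *Under (C1) with $3/2\le s\le9/2$, and under (C3),*
$$0<\liminf_n\Pr(\hat A=A)\le\limsup_n\Pr(\hat A=A)<1 .$$
4. *Under (C2), $\Pr(\hat A=\{1,\dots,p\})\to1$.*

The balance condition (9) is used only in part 2. It holds when the $a_j$ are equal, and so when there is one active predictor. By Chebyshev's sum inequality, it also holds when the active coefficients are multiples of one function.

Below the window, the failure is not specific to cross validation. Discarding even one predictor costs a power of $n$ in prediction.

**Theorem 8.** *In the model of Section 3, assume (C1) with $s<1/2$. Put $\kappa=\max\{2/3,(s+1)/2\}$, so that $\kappa<(2s+2)/(2s+3)$. Some grid pair has excess prediction error $O_p(n^{-(2s+2)/(2s+3)})$. Every rule for choosing a grid pair whose excess prediction error is $o_p(n^{-\kappa})$ selects all $p$ predictors whp.*

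## 6. Application to examples

We first check the three assumptions of Mahzarnia and Song. The moment condition holds because the model is Gaussian. The irrepresentable condition holds with left-hand side zero, because the predictors are independent. For Brownian motion, their range condition says that $\beta^j\in H^1$ and $\beta^j(0)=0$. All three therefore hold in parts 3 and 4 of Theorem 7. Part 4 covers every choice of active coefficients in $C_c^\infty(0,1)$.

The Fourier transform of (1) has modulus proportional to $\omega^{-\gamma-1/2}|J_{\gamma+1/2}(\omega/4)|$, where $J_{\gamma+1/2}$ is a Bessel function. Its standard asymptotic expansion gives $\nu_j(x,\infty)\sim a_jx^{-2\gamma-1}$. The order is thus $\gamma+1/2$, and the table in Section 1 follows.

The simulation study of Mahzarnia and Song has $p=19$, five folds, and the coefficient functions $\sin(3\pi x/2)$, $\sin(5\pi x/2)$ and $x^2$. Each vanishes at $0$ and has a nonzero second derivative at $1$, so (C3) holds.

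**Corollary 9.** *With these coefficient functions and any $\sigma>0$, the procedure of Section 3 is not selection consistent.*

Their computations use discretized curves, 21 B-splines and $n\le500$. The corollary concerns the large-sample limit for fully observed curves, which is the setting of their theory. It does not contradict the frequencies that they report.

## 7. Conclusion

For independent Brownian predictors, the oracle property of the MFG-LASSO survives the addition of a curvature penalty, but in general it does not survive joint cross validation. Among coefficients of exact order $s$ that vanish near the endpoints and satisfy (9), it survives exactly when $1/2<s<3/2$. Lemma 6 gives a remedy in this model: restrict the search to $n^{-1/2}\log n\le\lambda\le1/\log n$ and $\mu\le1/\log n$. For $s<1/2$, Theorem 8 shows that any remedy based on tuning within the grid has a polynomial cost in prediction.

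We have not treated dependent predictors, growing $p$, or the elastic net term. We give no rates for the selection probabilities, and their convergence may be slow.

## Appendix

The grid has polynomially many points. We use union bounds over it without further comment.

**Proof of Lemma 1.** Let $J$ be a power of two. The pairs with $J\le K\le2J$ have the form $(\rho,\mu)=(xJ^{-2},yJ^{-6})$, where $(x,y)$ lies in a fixed compact subset of $[0,1]^2\setminus\{0\}$. Round $x$ and $y$ down, and then up, to multiples of $1/m$, where $m$ is a large integer. This gives smoothers $S_-$ and $S_+$. By (3) and uniform continuity of the rescaled integral,
$$\operatorname{tr}S_--\operatorname{tr}S_+\le\varepsilon_mJ+O(1),\qquad\text{where }\varepsilon_m\to0 .$$

At each of the $O(m^2)$ rounded pairs, $\dot Z_1(S\dot Z_1)$ and $\|S\dot Z_1\|^2$ have means $\operatorname{tr}S$ and $\operatorname{tr}S^2$, and variances $O(J)$. By Chebyshev's inequality and the Borel–Cantelli lemma, their deviations are almost surely $o(J)$.

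For any functional $\phi$ we have $\phi(S\phi)=\sup_f\{2\phi(f)-q_{\rho,\mu}(f)\}$. This implies
$$\phi(S_+\phi)\le\phi(S\phi)\le\phi(S_-\phi),\qquad\|S\phi-S_+\phi\|^2\le\phi(S\phi)-\phi(S_+\phi).$$
Also $|\operatorname{tr}S^2-\operatorname{tr}S_+^2|\le2\operatorname{tr}(S-S_+)$. Letting $m\to\infty$ proves the first two claims. The third follows by applying the first to $(Z_1\pm Z_2)/\sqrt2$ and subtracting. ∎

**Proof of Lemma 2.** Let $g=S_{\rho,\mu}u$. Then
$$\rho\|g'\|^2+\mu\|g'''\|^2=\langle e_{\rho,\mu},g\rangle\le\|e_{\rho,\mu}\|\,\|u\| .$$
In each class, $u$ is not a polynomial of degree at most two. Hence $\|g'\|$ and $\|g'''\|$ are bounded below when $\|e_{\rho,\mu}\|$ is small. This proves the first claim.

*Classes (C1) and (C2).* In this part let $K=K(\rho,\mu)$. Call a quantity negligible if it is $O(K^{-m})$ for every $m$. Let $\chi$ be the kernel on $\mathbb R$ with Fourier transform $1/P$. Since $|P^{(l)}(\omega)|\le C(K+|\omega|)^{-l}P(\omega)$, we have $|(1/P)^{(m)}(\omega)|\le C_m(K+|\omega|)^{-m}$. Integration by parts gives
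$$|\chi^{(l)}(x)|\le C_{l,m}K^{l+1}(K|x|)^{-m},\qquad x\ne0,\ m\ge l+2 .$$

Let $f\in L_2[0,1]$ be constant on $[0,2\delta]$ and zero on $[1-2\delta,1]$. Extend it to $\mathbb R$ by these constants. The function $g=\chi*f$ solves $g-\rho g''-\mu g^{(6)}=f$. Since $\int\chi=1$, the difference $g-f$ and all its derivatives are negligible in $L_2$ outside $[\delta,1-\delta]$.

Take a smooth cutoff $\vartheta$ that equals one on $[\delta,1-\delta]$ and is supported in $[\delta/2,1-\delta/2]$. The function $\bar g=f+\vartheta(g-f)$ is constant near $0$, vanishes near $1$, and solves the same equation up to a negligible error. Integration by parts produces no boundary terms, so $q_{\rho,\mu}(Sf-\bar g)$ is negligible. Thus $Sf-\chi*f$ is negligible in $H^1[0,1]$. Repeating the argument with $\bar g$ in place of $f$ shows the same for $S^2f-\chi*\chi*f$.

Apply this to $u$, and also to $\beta'$ when $s\ge3/2$. Write $e=e_{\rho,\mu}$. Up to negligible errors, Plancherel's identity gives
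$$\|e\|^2=\int\frac{(P-1)^2}{\omega^2P^2}\,d\nu_j,\qquad\|e'\|^2=\int\frac{(P-1)^2}{P^2}\,d\nu_j,\qquad\|\beta'-S\beta'\|^2=\int\frac{\omega^2(P-1)^2}{P^2}\,d\nu_j,$$
$$\langle e,S\beta'\rangle=\langle(Se)',u'\rangle=\int\frac{P-1}{P^2}\,d\nu_j,\qquad\langle(Se)',(Su)'\rangle=\int\frac{P-1}{P^3}\,d\nu_j .$$

For $\rho=0$ we have $(P-1)/P\le\min\{1,(\omega/K)^6\}$. Summing over dyadic intervals gives part 1 and the first bound of part 3. The fourth integral is $O(K^{-2s})$, $O(K^{-6}\log K)$ or $O(K^{-6})$ according as $s<3$, $s=3$ or $s>3$. It is therefore $O(K^{-s-3/2})$ for $3/2\le s\le9/2$. Restricting it to a fixed interval shows that it is at least $cK^{-6}$. This proves part 3.

The first integral increases with $\rho$ and is at least $cK^{-6}$, which absorbs the negligible errors. Under (C1), $\nu_j(K,CK)\ge cK^{-2s}$ for a large $C$, and $P\ge2$ on this interval. This proves part 2.

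The two equivalents in part 4 follow by integrating by parts against $\nu_j(x,\infty)$ and using dominated convergence. For the remaining bound, let $\beta_K\in C_c^\infty(0,1)$ be a mollification of $\beta$ at scale $1/K$. Then
$$\|\beta-\beta_K\|^2+K^{-2}\|\beta_K'\|^2\le C\int\min(1,\omega^2/K^2)\,d\nu_j\le CK^{-2s'}.$$
The bound follows from $\langle u',f'\rangle=\langle\beta_K',f\rangle-\langle\beta-\beta_K,f'\rangle$.

*Class (C3).* Now let $K=\mu^{-1/6}$. Write $S_\mu=(I+\mu\Omega)^{-1}$, where $\Omega$ is the operator of the form $\|f'''\|^2$ on $\mathcal U$. Its domain contains every smooth $f\in\mathcal U$ that is quadratic near each endpoint, and for these functions $\Omega f=-f^{(6)}$.

Using cutoffs at scale $1/J$, replace $u$ near each endpoint by its second-order Taylor polynomial, and replace $\beta'$ there by zero. The resulting functions $u_J$ and $h_J$ satisfy
$$\|u-u_J\|+J^{-6}\|\Omega u_J\|\le CJ^{-7/2},\qquad\|\beta'-h_J\|+J^{-6}\|\Omega h_J\|\le CJ^{-1/2}.$$
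So the spectral projections of $u$ and $\beta'$ onto $\{\Omega\ge J^6\}$ have norms $O(J^{-7/2})$ and $O(J^{-1/2})$. Summing over dyadic $J$ gives
$$\|e_\mu\|\le CK^{-7/2},\qquad\|\beta'-S_\mu\beta'\|\le CK^{-1/2},\qquad|\langle e_\mu,S_\mu\beta'\rangle|\le CK^{-4}.$$
Also $q_{0,\mu}(e_\mu)\le\mu\|u'''\|^2$, so $\|e_\mu'\|\le CK^{-2}$. This proves parts 1 and 3.

The function $g=S_\mu u$ satisfies $\mu g^{(6)}=-e_\mu$ and the natural boundary conditions $g'''(0)=g'''(1)=0$. Hence $e_\mu'''=u'''$ at the endpoints. Interpolation gives
$$c\le\|e_\mu'''\|_\infty\le C(K^{7/2}\|e_\mu\|+K^{-5/2}\|e_\mu^{(6)}\|)\le CK^{7/2}\|e_\mu\|+CK^{-5/2}.$$
Thus $\|e_\mu\|\ge cK^{-7/2}$. Finally,
$$q_{\rho,\mu}(g-S_{\rho,\mu}u,f)=\rho\langle g',f'\rangle=\rho\{\langle\beta',f\rangle-\langle e_\mu',f'\rangle\}\le C\rho\,q_{\rho,\mu}(f)^{1/2}.$$
So $\|e_\mu\|\le\|e_{\rho,\mu}\|+C\rho\le C\|e_{\rho,\mu}\|$. In particular $\|e_{\rho,\mu}\|\ge c(\rho+\mu^{7/12})$, which gives part 2. ∎

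**Proof of Lemma 3.** We use the following result of Koltchinskii and Lounici (2017). Take $m$ independent centered Gaussian elements of a separable Hilbert space, with covariance $\Sigma$ and $\|\Sigma\|_{\rm op}\le1$. For $x\ge1$, put $y=(\operatorname{tr}\Sigma+x)/m$. Then the sample covariance satisfies $\|\hat\Sigma-\Sigma\|_{\rm op}\le C(\sqrt y+y)$ with probability at least $1-e^{-x}$.

On $\mathcal U_1^p$ with the norm $|\cdot|_K$, the functional $\dot X$ has a covariance of norm at most one and trace at most $CK$. Let $\mathbb E$ be the average over any one of the $V+1$ samples. Taking a union over dyadic $K$, we find that whp
$$|\mathbb E\,\dot X(f)\dot X(g)-\langle f,g\rangle|\le C(K\ell/n)^{1/2}|f|_K|g|_K,\qquad1\le K\le\sqrt n . \tag{10}$$
Put $\xi=\mathbb E(\epsilon X)$. Whp $|\hat\sigma_v-\sigma|\le(\ell/n)^{1/2}$ for all $v$, so (6) gives
$$|\dot\xi(f)-n^{-1/2}\dot G(f)|\le C(K\ell/n)^{1/2}(\ell/n)^{1/2}|f|_K . \tag{11}$$

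The optimality condition for (5) is
$$\mathbb E\,\dot X(\hat u-u)\dot X(f)+\mu\langle\hat u''',f'''\rangle+\lambda\langle z,f'\rangle=\dot\xi(f),\qquad f\in\mathcal U^p, \tag{12}$$
where $z^j$ is a subgradient of the norm at $(\hat u^j)'$. Subtract the optimality condition for $\tilde u$ and take $f=d=\hat u-\tilde u$. The difference of the subgradient terms is nonnegative. Since $K=\mu^{-1/6}\le\sqrt n$, (2) and (10) give
$$\mathbb E\,\dot X(d)^2+\mu\|d'''\|^2\ge\tfrac12q_{0,\mu}(d)\ge c|d|_K^2 . \tag{13}$$
Bounding the other terms by (10) and (11), we obtain
$$|d|_K\le C(K\ell/n)^{1/2}\{\|\Delta\|+K^{-1}\|\Delta'\|+(\ell/n)^{1/2}\}. \tag{14}$$
By (4), (6) and (7), $K^{-1}\|\Delta'\|\le CK^{-1}+C(K\ell/n)^{1/2}$. This proves part 1.

Now condition on training sample $v$. For any $f$ determined by that sample, the validation values $\dot X(f)$ are independent $N(0,\|f\|^2)$ variables, and they are independent of the validation errors. So whp, uniformly over the grid and over $f\in\{\hat u_v-u,\Delta_v,d_v\}$, their mean square is $\|f\|^2\{1+O((\ell/n)^{1/2})\}$, and $|\dot\xi_v(f)|\le C(\ell/n)^{1/2}\|f\|$. Together with part 1, this gives part 2.

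Under the conditions of part 3, these bounds and the identity $n^{-1/2}G_v=\sigma\xi_v/\hat\sigma_v$ give
$$|\mathrm{CV}-E_n\epsilon^2-\widetilde{\mathrm{CV}}|\le C(\ell/n)^{1/2}r_n+Cr_n^{1/2}\max_v\|d_v\| .$$
Inserting (14) and using $k_n^{3/2}n^{-1/2}=k_n^{-s}$ completes the proof. ∎

**Proof of Lemma 4.** Fix $j\in A$ and a sample, and write $S=S_{\rho,\mu}$ and $e=e_{\rho,\mu}$. We have the identity
$$q_{\rho,\mu}(S_{\rho',\mu}\phi-S\phi,f)=(\rho-\rho')\langle(S_{\rho',\mu}\phi)',f'\rangle .$$
By (2), the map $\rho\mapsto S\phi$ is therefore Lipschitz in the norm $q_{0,\mu}^{1/2}$, with constant $Cn\|\phi\|$, for each $\phi\in L_2$. Apply the Gaussian tail bound on a net of mesh $n^{-5}$ in $\rho$, and use (6) between the net points. Whp,
$$|\dot G^j(Se)|\le C\ell^{1/2}\|e\|+n^{-1}$$
for all grid values $\mu$ and all $\rho$ in a fixed bounded interval. With Lemma 1, this gives, uniformly in the same range,
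$$\|S(u^j+n^{-1/2}\dot G^j)-u^j\|^2=(1+o(1))\Big(\|e\|^2+\frac{\tau^2}n\operatorname{tr}S^2\Big)+O(\ell^2/n). \tag{15}$$
For the full sample, $\sigma$ replaces $\tau$.

Suppose that $\|\Delta\|^2\le\delta_n$. Then $\|(\tilde u^j)'\|\ge\|\tilde u^j\|\ge\|u^j\|/2$, so (7) holds with $\rho\le C\lambda$. By (3) and (15),
$$\|e_{\rho,\mu}\|^2\le C\delta_n,\qquad K(\rho,\mu)\le Cn\delta_n=o(n^{1/3}).$$
Now (4) and (6) give $\|(\tilde u^j)'\|\le C$, so $\rho\asymp\lambda$. The stated bounds follow from Lemma 2.

Next take the smallest grid value of $\lambda$ and a grid value $\mu\sim k_n^{-6}$. By (2), the fit $\tilde u$ differs by at most $Ck_n\lambda$ from the fit at $\lambda=0$. Lemma 2 and (6) give $\|\Delta\|^2\le Cr_n$ on all samples. The claim about $(\hat\lambda,\hat\mu)$ follows from Lemma 3(2). ∎

**Proof of Lemma 5.** Each $f_v^i$ is zero or has the form $S_{\rho,\mu}\dot G^i_{-v}$. By Lemma 1 and (3), its contribution to $\Psi$ is positive once $K(\rho,\mu)$ exceeds a finite random value. For smaller $K(\rho,\mu)$, the contribution is bounded, by (2). This gives the lower bound in part 1.

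The optimality condition gives $\|f\|^2+t\|f'\|\le\dot G^i_{-v}(f)$ for $f=f_v^i$. Choose $\phi\in C_c^\infty(0,1)$ with $\|G^i_{-v}-\phi\|\le t_0/2$. The right-hand side is then at most $\|\phi'\|\|f\|+t_0\|f'\|/2$. This bounds $\|f\|$ and $\|f'\|$ for $t\ge t_0$, and part 1 follows.

For part 2, fix $i\notin A$ and numbers $d_1,\dots,d_V$. Add the function $Rd_v\int_0^\cdot\psi_1$ to $G_v^i$. By the Cameron–Martin theorem, the shifted paths have a law equivalent to the original one. It therefore suffices to prove (8) with positive probability for the shifted paths and some fixed $R$ and $\mu_0$. We show that, for almost every original path, (8) holds after the shift for all large $R$ and all small $\mu$. Below, $o(1)$ and $O(1)$ refer to $R\to\infty$ and $\mu\to0$, with the original paths fixed.

Let $\bar d_v$ be the mean of the $d_{v'}$ with $v'\ne v$, and let $t=Ry$. Then $f_v^i/R$ minimizes
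$$\tfrac12\|f-\bar d_v\psi_1\|^2+y\|f'\|-R^{-1}\dot G^i_{-v}(f)+\tfrac\mu2\|f'''\|^2,$$
where $G$ denotes the original paths. The sum of the first two terms is minimized by $m_v(y)\psi_1$, where
$$m_v(y)=\operatorname{sgn}(\bar d_v)(|\bar d_v|-\omega_1y)_+ .$$
Fix $y_0>0$ and let $y\ge y_0$. Comparison with $f=0$ shows that the minimizer has a bounded derivative in $L_2$. Comparison with $m_v(y)\psi_1$ and strong convexity then give $\|f_v^i/R-m_v(y)\psi_1\|=o(1)$. The other inactive fits vanish for large $R$. Hence, uniformly in $y\ge y_0$,
$$R^{-2}\Psi_\mu(Ry)=\Phi(y)+o(1),\qquad\Phi(y)=\operatorname{ave}_v\{m_v(y)^2-2d_vm_v(y)\}. \tag{16}$$

*The event $E_1$.* Take all $d_v=1$. Then $\Phi(y)=\min(\omega_1y,1)^2-1$ and $T=R/\omega_1+O(1)$. For $t\ge T-1$, (16) gives $\Psi_\mu(t)=o(R^2)$. Choose $y_0$ so small that $\Phi(y)+C_0y^2<-1/2$ on $[y_0,2y_0]$. Then (8) holds with $J_1=[Ry_0,2Ry_0]$.

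*The event $E_2$.* Take $d=(V-1,-1,\dots,-1)$. The shift leaves $\bar G$ and $T$ unchanged, and $\bar d_v=-d_v/(V-1)$. Thus $\Phi$ has a negative right derivative at zero. Choose $y_0$ such that $\Phi(y)+C_0y^2<\Phi(0)$ on $[y_0,2y_0]$, and put $J_2=[Ry_0,2Ry_0]$. By (16), it remains to show that
$$\Psi_\mu(t)\ge R^2\{\Phi(0)-o(1)\}\qquad\text{uniformly in }t\le T+1 . \tag{17}$$

Test the optimality condition with a fixed $\phi\in C_c^\infty(0,1)$ such that $\langle\psi_1,\phi\rangle\ne0$. This gives
$$\langle f_v^i,\phi-\mu\phi^{(6)}\rangle=R\bar d_v\langle\psi_1,\phi\rangle+O(1),$$
so $\|f_v^i\|\ge cR$. Hence $f_v^i=R\bar d_vS\psi_1+S\dot G^i_{-v}$, where $S=S_{\rho,\mu}$ and $\rho=O(1/R)$. In particular, $K=K(\rho,\mu)\to\infty$.

We have $q_{\rho,\mu}(S\psi_1-\psi_1)\le CK^{-2}$. By Lemma 1, $q_{\rho,\mu}(S\dot G)=O(K)$ for each original path $G$. Therefore $S\psi_1\to\psi_1$, and both $\dot G(S\psi_1)=\langle\psi_1,S\dot G\rangle$ and $\langle S\psi_1,S\dot G\rangle$ are $O(1)$. The contribution of fold $v$ and predictor $i$ is thus
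$$R^2\{\bar d_v^2-2d_v\bar d_v+o(1)\}+O(R)+\{\|S\dot G^i_{-v}\|^2-2\dot G_v^i(S\dot G^i_{-v})\}.$$
The last term and the contributions of the other inactive predictors are bounded below, as in part 1. This proves (17). ∎

**Proof of Lemma 6.** Let $K=K(\lambda,\mu)$. We may work on events of probability tending to one on which $K\to\infty$ and $K^3/n\to0$ uniformly. Let $u_K$ be the truncated cosine series of $u$. Since $u'\in L_2$,
$$|u_K-u|_K=o(K^{-1}),\qquad\|u_K''\|=o(K),\qquad\mu^{1/2}\|u_K'''\|=o(K^{-1}).$$

Put $D=\hat u-u_K$. In each block, $\langle z^j,(D^j)'\rangle\ge\|(\hat u^j)'\|-\|(u_K^j)'\|$. For an inactive block, the right-hand side equals $\|(D^j)'\|$. For an active block, use
$$\|a+b\|\ge(\|a\|^2+\|b\|^2)^{1/2}-2|\langle a,b\rangle|/\|a\|$$
with $a=(u_K^j)'$ and $b=(D^j)'$, and note that $\langle a,b\rangle=-\langle(u_K^j)'',D^j\rangle$. Summing over the blocks,
$$\langle z,D'\rangle\ge c\min(\|D'\|,\|D'\|^2)-o(K)\|D\| .$$

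Take $f=D$ in (12). Using (6), (10), (11), (13) with $D$ in place of $d$, and $\lambda\le K^{-2}$, we obtain
$$q_{0,\mu}(D)+\lambda\min(\|D'\|,\|D'\|^2)\le o(K^{-1})q_{0,\mu}(D)^{1/2}+o(K^{-2})\|D'\| .$$
Now $q_{0,\mu}(D)\ge c\mu^{1/3}\|D'\|^2$ and $\max(\lambda,\mu^{1/3})=K^{-2}$. It follows that $\min(\|D'\|,\|D'\|^2)\le o(1)(1+\|D'\|)$. Hence $\|D'\|\to0$, which proves consistency.

Let $\Gamma$ be the covariance operator of $X$, and let $\hat\Gamma=E_n(X\otimes X)$. Put
$$\zeta=\sqrt n\,\{\xi-(\hat\Gamma-\Gamma)(\hat\beta(\lambda,\mu)-\beta)\}.$$
Since $\|\hat\Gamma-\Gamma\|_{\rm op}=O_p(n^{-1/2})$, we have $\zeta=\bar G+o_p(1)$. The operator $\Gamma$ is block diagonal, so for $i\notin A$ condition (12) reads
$$q_{0,\mu}(\hat u^i,f)+\lambda\langle z^i,f'\rangle=-n^{-1/2}\langle\zeta^i,f'\rangle,\qquad f\in\mathcal U .$$
If $\hat u^i=0$, this forces $\|\zeta^i\|\le\sqrt n\lambda$. If $\hat u^i\ne0$, taking $f=\hat u^i$ gives $\|\zeta^i\|>\sqrt n\lambda$. ∎

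**Proof of Theorem 7.** We work on the events of probability tending to one given by the lemmas. By Lemma 4 with $\delta_n=Cr_n$, Lemma 6 applies to $(\hat\lambda,\hat\mu)$. This proves estimation consistency. It remains to study $\hat t=\sqrt n\hat\lambda$.

*Step 1: part 1.* Under (C1), Lemma 4 gives $\hat\lambda\le Ck_n^{-2}$. Thus $\hat t\le Ck_n^{s-1/2}$. Each $\|\bar G^i\|$ is almost surely positive and has unbounded support. Part 1 follows from Lemma 6.

*Step 2: the active predictors.* From now on, put $\mu=\hat\mu$, $K=\mu^{-1/6}$, $S=S_\mu$ and $\|f\|_q=q_{0,\mu}(f)^{1/2}$. We vary $\lambda=t/\sqrt n$ over the grid. In Steps 3 and 4 we will have $n^c\le K\le Ck_n$ and $\lambda K^2=o(1)$, which we assume in this step.

Fix $j\in A$ and a training sample $v$, and omit these indices. Write $e=e_\mu$, and write $\Delta^{(\lambda)}$ for the error at $\lambda$. Then $\Delta^{(0)}=-e+n^{-1/2}S\dot G_{-v}$. Lemma 4 and (6) give
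$$\|\Delta^{(0)}\|\le Cr_n^{1/2},\qquad K\|(\Delta^{(0)})'\|\le K\|e'\|+Ck_n^{1-s}. \tag{18}$$
By (6) and (7), the inactive errors obey the same bounds for every $\lambda$, with $e=0$.

Let $Bf$ be the image under $S$ of the functional $\phi\mapsto\langle f',\phi'\rangle$. By (2), $\|Bf\|_q\le CK\|f'\|$. The optimality condition gives $\Delta^{(\lambda)}=\Delta^{(0)}-\lambda g$ with $\|g\|_q\le CK$. Therefore
$$\|(\Delta^{(\lambda)})'\|\le\|(\Delta^{(0)})'\|+C\lambda K^2=o(1). \tag{19}$$
So $\|\tilde u'\|\to w$ and $g=B\tilde u/\|\tilde u'\|$. Consequently,
$$\|g-Bu/w\|_q\le CK\|(\Delta^{(\lambda)})'\|\le CK\|(\Delta^{(0)})'\|+C\lambda K^2\|g\|_q . \tag{20}$$

Up to a term that does not depend on $\lambda$, $n\widetilde{\mathrm{CV}}$ equals $F(t)+\Psi_\mu(t)$, where
$$F(t)=\sum_{j\in A}\operatorname{ave}_v\{t^2\|g\|^2-2t\sqrt n\langle\Delta^{(0)},g\rangle+2t\,\dot G_v(g)\}. \tag{21}$$

*Step 3: parts 3 and 4.* Here $s\ge3/2$. By Lemma 4, $\hat\lambda\le Cr_n^{1/2}=o(k_n^{-2})$ and $K(\hat\lambda,\hat\mu)\le Ck_n$. Hence $K=K(\hat\lambda,\hat\mu)$. Under (C1) or (C3), $K\asymp k_n$. Under (C2), the bound $\mu\le Cr_n^{1/2}$ gives $ck_n^{11/12}\le K\le Ck_n$. In all cases, Lemma 2 gives $K\|e'\|\le Ck_n^{-1/2}$.

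Consider all grid values $\lambda\le Cr_n^{1/2}$, a range that includes $\hat\lambda$. For these, $\lambda K^2\le Ck_n^{-1/2}$. Put $h=\beta'/w$. Integration by parts gives $Bu/w=Sh$, and $\|Sh\|_q\le\|h\|$. By (18) and (20),
$$\|g\|_q\le C,\qquad\|g-Sh\|_q+K\|(\Delta^{(\lambda)})'\|\le Ck_n^{-1/2},\qquad\|\Delta^{(\lambda)}\|\le Cr_n^{1/2}.$$
Lemma 3(3) now gives, uniformly in these $\lambda$,
$$n\,\mathrm{CV}(\lambda,\hat\mu)=(\text{a term free of }\lambda)+F(t)+\Psi_{\hat\mu}(t)+o(1). \tag{22}$$

By (6) and (18), replacing $g$ by $Sh$ in the last two terms of (21) changes them by $O(t)$. After this replacement, their average over folds is
$$2t\sqrt n\langle e,Sh\rangle+2t\,\dot{\bar G}(Sh-S^2h),$$
because $G_v$ and $G_{-v}$ have the same average. By Lemma 2(3) and a union bound over $\mu$, we have $\dot{\bar G}(Sh-S^2h)=O((\ell/K)^{1/2})=o(1)$. Also $\|g\|\to\|h\|$. Putting $H=\sum_{j\in A}\|h^j\|^2>0$, we obtain
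$$F(t)=\{H+o(1)\}t^2+2\theta t+O(t),\qquad\theta=\sqrt n\sum_{j\in A}\langle e^j,Sh^j\rangle .$$
The constant in $O(t)$ is nonrandom.

Under (C2), Lemma 2(3) gives $\theta\ge ck_n^{s-9/2}\to\infty$. Fix $\varepsilon>0$ and a grid value $t'\sim\varepsilon/2$. Then $F(t)-F(t')\to\infty$ uniformly over $t\ge\varepsilon$ in the range considered. By Lemma 5(1), the values of $\Psi$ at these points are $O_p(1)$. So (22) gives $\hat t<\varepsilon$ whp. Lemma 6 now proves part 4.

Under (C1) or (C3), Lemma 2(3) gives $\theta=O(1)$. Hence $-C_1\le F(t)\le C_1(1+t^2)$ for a nonrandom $C_1$. Apply Lemma 5(2) with $C_0=2C_1+1$. For large $n$, both $J_1$ and $J_2$ contain grid values of $t$, and $\hat\mu\le\mu_0$. By (8) and (22), $\hat t<T-1$ on $E_1$ and $\hat t>T+1$ on $E_2$, apart from an event of vanishing probability. Lemma 6 gives
$$\Pr(E_2)-o(1)\le\Pr(\hat A=A)\le1-\Pr(E_1)+o(1).$$
This proves part 3.

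*Step 4: part 2.* Let $1/2<s<3/2$ and fix $M>0$. We show that the event $\hat t\le M$ has vanishing probability. On this event $\hat\lambda=o(k_n^{-2})$, so Lemma 4 gives $K\asymp k_n$. Choose $s'$ with
$$(2s+1)/4<s'<\min(s,1).$$
Then $s'>1/2$ and $2-2s'<3/2-s$.

For $t\le3M$ we have $\lambda K^2=O(K^{1/2-s})$. By Lemma 2, (18) and (20),
$$\|g\|_q\le CK^{1-s'},\qquad\lambda\|g\|=o(r_n^{1/2}). \tag{23}$$
The bound (19) is polynomially small in $n$, so Lemma 3(3) again gives (22). These estimates hold for every grid value $\mu\asymp k_n^{-6}$.

We first locate $\hat\mu$. By (3), (15), (23) and Lemma 2(4), the active part of $\operatorname{ave}_v\|\Delta_v\|^2$ equals $|A|\mathcal R(K)+o(r_n)$, where
$$\mathcal R(K)=2s\bar aK^{-2s-2}\int_0^\infty\frac{x^{9-2s}\,dx}{(1+x^6)^2}+\frac{\tau^2K}{\pi n}\int_0^\infty\frac{dx}{(1+x^6)^2}.$$
The ratio $\mathcal R(K)/r_n$ is a fixed, strictly convex function of $K/k_n$. Differentiating and integrating by parts shows that its minimizer $K_0\asymp k_n$ satisfies
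$$2s\bar aK_0^{-2s}I(10-2s)=\frac{\tau^2K_0^3}{\pi n}I(7). \tag{24}$$
At a grid pair with $t\sim M$ and $K\sim K_0$, the inactive part of the loss is $O_p(1/n)$, by Lemma 5(1). At $(\hat\lambda,\hat\mu)$ it is nonnegative. Lemma 3(2) therefore gives $\mathcal R(K)\le\mathcal R(K_0)+o(r_n)$ for $K=\hat\mu^{-1/6}$. Hence $K/K_0\to1$.

Next we evaluate (21) for $t\le3M$, on the scale
$$\Theta_n=K_0^3/\sqrt n\asymp k_n^{3/2-s}\to\infty .$$
By (23), $\|g\|^2=o(\Theta_n)$. At each fixed grid pair, $g$ is independent of $G_v$. So $\dot G_v(g)=O(\ell^{1/2}K^{1-s'})=o(\Theta_n)$ uniformly.

For the middle term of (21), we have
$$\|\tilde u'\|\langle\Delta^{(0)},g\rangle=\langle\Delta^{(0)},BS(u+n^{-1/2}\dot G_{-v})\rangle-\lambda\langle\Delta^{(0)},Bg\rangle . \tag{25}$$
After multiplication by $\sqrt n$, the last term is $O(r_n^{1/2}K^{3-s'})$. This is $o(\Theta_n)$ because $s'>1/2$.

The operator $N=BS$ satisfies $\langle f_1,Nf_2\rangle=\langle(Sf_1)',(Sf_2)'\rangle$, so $\|N\|_{\rm op}\le CK^2$. The first term on the right of (25) is a polynomial of degree two in $G_{-v}$. We treat its three parts in turn.

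- The constant part is $-\langle(Se)',(Su)'\rangle$, which Lemma 2(4) evaluates.
- The linear part is $n^{-1/2}\dot G_{-v}(SNu-Ne)$. Lemma 2 gives $\|Nu\|=\|Bu-Be\|\le CK^{1-s'}$ and $\|Ne\|\le CK^{1-s}$. This part is therefore $o(\Theta_n/\sqrt n)$.
- The quadratic part has mean $\tau^2\operatorname{tr}(SN)/n$. The Hilbert–Schmidt norm of $SN$ is $O(K^{5/2})$. By the tail bound for Gaussian quadratic forms, the deviation from the mean is $O(\ell K^{5/2}/n)$, uniformly over the grid.

Replacing $S$ by $S^\circ$ throughout changes $SN$ by an operator of rank at most six and norm $O(K^2)$. Hence
$$\operatorname{tr}(SN)=\sum_k\omega_k^2P(\omega_k)^{-3}+O(K^2)=K^3I(3)/\pi+O(K^2).$$
Combining these estimates with (24), we find, uniformly in $t\le3M$,
$$F(t)=2t\,\Theta_n\left[\frac{\tau^2I(7)}\pi\sum_{j\in A}\frac1{w_j}\Big\{\frac{a_j}{\bar a}\,\frac{I(6-2s)}{I(10-2s)}-\frac{I(3)}{I(7)}\Big\}+o(1)\right].$$

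By Hölder's inequality, $I$ is strictly log-convex. So $I(\alpha)/I(\alpha+4)$ is strictly decreasing in $\alpha$. Since $6-2s>3$, condition (9) makes the sum negative.

Take a grid value $t'\sim2M$. Then $F(\hat t)-F(t')\ge c\Theta_n\to\infty$. By Lemma 5(1), $\Psi_{\hat\mu}(t')-\Psi_{\hat\mu}(\hat t)$ is bounded above in probability. In view of (22), this contradicts the optimality of $\hat t$ whp. Hence $\Pr(\hat t\le M)\to0$ for every $M$, and Lemma 6 proves part 2. ∎

**Proof of Theorem 8.** The first claim follows from Lemma 4 and Lemma 3(1).

Suppose that a rule has $\|\hat u-u\|^2=o_p(n^{-\kappa})$. By Lemma 3(1), there is a sequence with $r_n\le\delta_n=o(n^{-\kappa})$ such that $\|\Delta\|^2\le\delta_n$ whp on the full sample. Lemma 4 gives, whp,
$$\mu=o(1),\qquad K(\lambda,\mu)=o(n^{1/3}),\qquad\lambda\le K(\lambda,\mu)^{-2}\le C\delta_n^{1/(s+1)}=o(n^{-1/2}).$$
By Lemma 6, all $p$ predictors are selected whp. ∎
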